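# Beating Extrapolation by a Logarithm: The Minimax Error Floor of Learning with Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson-SGD reduces the bias of imputed gradients by extrapolating in the missingness rate $p$. With $k$ steps, it leaves an error floor of order $p^{2(k+1)}$. We determine how far any method can lower this floor when the dimension is too large for complete observations to occur. For strongly convex risks whose gradients have $s$ bounded derivatives in the covariates, the minimax squared error over covariates in the unit ball is of order $1/n+p^s$. Richardson-SGD attains it, and each extrapolation step costs exactly two derivatives. For dense binary covariates, the floor is still $p^s$ when $s\le2$, but it drops to $(p/\log(1/p))^s$ as soon as $s>2$. We construct an estimator that gains this logarithm, prove that nothing more can be gained, and give the sharp rate at every sparsity level. The gain requires exponentially many gradient evaluations: among procedures that use fewer, Richardson-SGD is optimal.

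## 1 Introduction

When each of $d$ covariates is lost with probability $p$, a record is complete with probability $(1-p)^d$. A high-dimensional learner must therefore work with incomplete records, and imputing them biases its gradients. Genans and Scornet [1] correct this bias by hiding further entries and extrapolating to zero missingness. Their Richardson-SGD with $k$ steps has squared error $O(\|\mathbf p\|^{2(k+1)})+O(1/n)$ after one pass, where $\mathbf p$ is the vector of missingness rates. We ask whether this floor is due to the algorithm or to the data.

**Framework.** The analysis of [1] fixes the dimension. In that regime no floor is intrinsic, since complete cases eventually suffice. We therefore require constants that do not depend on the dimension. As in [1], the loss has no prescribed form, the covariate law is unknown, and the target is the minimizer of the complete-data risk.

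**Related work: lower bounds with missing data.** Particular losses admit unbiased corrections and have no floor. Examples are least squares [2, 3] and well-specified logistic regression, for which Choudhury et al. [4] also prove minimax lower bounds. Kou, Wang and Meka [5] show that, at a fixed erasure rate, halfspaces with margin $\gamma$ require $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ samples. Error floors are known under a hard cap on the number of observed attributes [6] and under nonignorable contamination [7]. Our mechanism is known and completely at random. We are not aware of an earlier determination of the floor as a function of $p$ for a smoothness class of losses.

**Related work: smooth functionals.** The closest analogue is the estimation of a $C^s$ function of a Gaussian mean. There, bias reduction and sums of bumps on a packing give a squared error of order $\sigma^2+(\sigma^2d)^s$ [8, 9]; see [10] for the binomial model. Our term $p^s$ corresponds to $(\sigma^2d)^s$. The Gaussian rate has no logarithm and no discontinuity at $s=2$. Our lower bounds must also withstand exponentially many samples, for which we combine bumps with Wyner's wiretap codes [11].

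**Contributions.**

*Dimension-free Richardson bound.* With $\lceil s/2\rceil-1$ steps, Richardson-SGD has error $O(1/n+p^s)$, where $p$ is the largest missingness rate (Section 3).

*An estimator that beats extrapolation.* For $s>2$, we show that a smooth function is nearly insensitive to the signs of every binary perturbation supported on a random set of coordinates. This lets us estimate, and remove, most of the bias that extrapolation leaves (Section 4).

*The minimax floor.* For binary covariates with at most $N$ nonzero entries and $s>2$, the minimax error in high dimension is of order
$$\frac1n+\left(p\,\min\Big\{1,\frac{\log(ed/N)}{\log(1/p)}\Big\}\right)^{s}.$$
For $s\le2$, it is of order $1/n+p^s$ (Section 5.3).

*The price of the logarithm.* No procedure with fewer than $e^{cpN}$ samples and gradient evaluations improves on $p^s$ (Section 5.4).

## 2 Setting

**Smoothness.** Vector norms are Euclidean, and derivatives carry the operator norm. For $s>0$, put $m=\lceil s\rceil$. For $F:\mathbb R^d\to\mathbb R^q$, define
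$$\|F\|_{C^s}=\max\Big\{\max_{0\le i<m}\sup_x\|D^iF(x)\|,\ \sup_{x\ne x'}\frac{\|D^{m-1}F(x)-D^{m-1}F(x')\|}{\|x-x'\|^{s-m+1}}\Big\}.$$

**Supervised learning.** Let $W$ be the unit ball of $\mathbb R^q$. A loss $\ell(w;x,y)$ has gradient $g=\nabla_w\ell$ and risk $L(w)=\mathbb E\,\ell(w;X,Y)$, with $\nabla L=\mathbb Eg$. Fix $B\ge3$ and $\beta\ge1$. A loss is *admissible* if $\|g(w;\cdot,y)\|_{C^s}\le B$ for all $w\in W$ and all $y$. A law $P$ of $(X,Y)$ is admissible for this loss if $L$ is $1$-strongly convex and $\beta$-smooth on $W$. We write $w^\star$ for the minimizer of $L$ over $W$.

**Covariates.** The covariates lie either in the unit ball of $\mathbb R^d$ or in its binary subset
$$\mathcal X_{d,N}=\{x\in\{0,N^{-1/2}\}^d:\ \|x\|\le1\},\qquad N\le d.$$
The case $N=d$ is the full normalized cube.

**Missingness.** The set $M\subseteq[d]$ of missing coordinates contains each index independently with probability $p$, independently of $(X,Y)$. The learner knows $p$ and observes $n$ independent copies of $(M,(X_j)_{j\notin M},Y)$. We write $x_S$ for $x$ with its coordinates outside $S$ set to zero. The minimax risk over a covariate set $\mathcal X$ is
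$$\mathfrak R_n(\mathcal X)=\sup_{\ell}\ \inf_{\hat w}\ \sup_{P}\ \mathbb E\|\hat w-w^\star\|^2 .$$
The suprema run over admissible losses, in every parameter dimension $q$, and admissible laws with $X\in\mathcal X$. In particular, the estimator knows the loss.

**Conventions.** Put
$$\Lambda_p=\log(1/p),\qquad \Lambda_d=\log(ed/N),\qquad p_*=p\min\{1,\Lambda_d/\Lambda_p\}.$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $(s,B,\beta)$. Unless stated otherwise, $p\le p_0$ for a sufficiently small constant $p_0$ of the same kind.

## 3 Dimension-free structure of the Richardson bias

In this section only, the missingness indicators may be conditionally independent given $(X,Y)$, with rates $p_j\le p$ that the learner can compute. This includes the independent hMCAR and sMAR mechanisms of [1].

Let $k=\lceil s/2\rceil-1$. For $l=0,\dots,k$, hide each observed entry with probability $lp_j/(1-p_j)$. The resulting mask $M^l$ has rates $(l+1)p_j$. With zero imputation, the Richardson gradient of [1] is
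$$\hat g^{[k]}(w)=\sum_{l=0}^k\alpha_l\,g(w;X-X_{M^l},Y),\qquad \alpha_l=(-1)^l\binom{k+1}{l+1}.$$

Fix a smooth function $\chi$ of $\|x\|^2$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. For $F=g(w;\cdot,y)$ and fixed rates, define the *residual*
$$R(x)=\chi(x)\Big(F(x)-\sum_l\alpha_l\,\mathbb EF(x-x_{M^l})\Big).\tag{1}$$
Then $\hat g^{[k]}(w)+R(X)$ is exactly unbiased for $\nabla L(w)$.

**Proposition 1 (Size of the residual).** We have $\|R\|_{C^s}\le C$ and $\sup\|R\|\le Cp^{s/2}$. If $s>2$, then also $\sup\|DR\|\le Cp^{(s-1)/2}$.

**Corollary 2 (One-pass Richardson-SGD).** For covariates in the unit ball, projected Richardson-SGD with $k$ steps and step sizes $2/(t+12\beta^2)$ satisfies
$$\mathbb E\|w_n-w^\star\|^2\le C(1/n+p^s).$$

The proofs are in Appendix B. Taking $s=2k+2$ recovers the exponent of [1], with the largest rate in place of $\|\mathbf p\|$ and no dependence on $d$ or $q$.

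## 4 Residual-corrected SGD

**The idea.** The learner knows the function $R$ but not the point $X$. To improve on extrapolation, it needs a completion $\hat X$ for which $R(\hat X)$ is close to $R(X)$. We find one by testing a symmetry that the true point has with high probability.

**A symmetry test.** Let $z_1,\dots,z_d$ be independent. Each takes the values $\pm N^{1/4}$ with probability $N^{-1/2}/2$ apiece, and is zero otherwise. Thus $\mathbb Ez_j=0$ and $\mathbb Ez_j^2=1$. Define
$$\mathcal E_f(x,x')=f(x')-\mathbb Ef\Big(\frac{x+x'}2+\frac{\sqrt3}2\,z\odot(x'-x)\Big),$$
where $\odot$ is the coordinatewise product. Measured from $x$, the two arguments of $f$ have the same second moment in every coordinate. The expectation is also symmetric in $(x,x')$, so
$$\mathcal E_f(x,x')-\mathcal E_f(x',x)=f(x')-f(x).\tag{2}$$

**Proposition 3 (Random restrictions).** Let $s>2$. There are constants $c_0,C_0$ such that the following holds whenever
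$$\Lambda_d\le c_0\Lambda_p\qquad\text{and}\qquad N\ge p^{-C_0}.\tag{H}$$
Let $f:\mathbb R^d\to\mathbb R$ satisfy $\|f\|_{C^s}\le1$ and $\sup\|\nabla f\|\le p^{(s-1)/2}$, and fix $x\in\mathcal X_{d,N}$. With probability at least $1-e^{-p^{5/4}N}$ over $M$,
$$|\mathcal E_f(x,x')|\le Cp_*^{s/2}$$
for every $x'\in\mathcal X_{d,N}$ that differs from $x$ in at most $4pN$ coordinates, all of them in $M$.

The proof is in Appendix C. To see where the logarithm comes from, take $N=d$. The mask has $e^{O(pd)}$ subsets, while correctly naming one further missing coordinate costs about $\log(1/p)$ nats. Consequently, the gradient of $f$ at a completion can single out only about $pd/\log(1/p)$ further missing coordinates.

**Residual-corrected SGD** uses fresh minibatches of size $b=\lceil1/p\rceil$. At the current iterate $w$:

1. *Residuals.* Let $R_i$ be the function (1) for $F=g(w;\cdot,Y_i)$, for $i\le b$.
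2. *Candidates.* Let $\mathcal F_i$ contain the points of $\mathcal X_{d,N}$ that agree with $X_i$ outside $M_i$ and have at most $2pN$ nonzero coordinates in $M_i$. It always contains the zero imputation. Put $\mathcal F=\prod_i\mathcal F_i$.
3. *Selection.* Choose $\hat X\in\mathcal F$ minimizing
$$\Gamma(a)=\max_{a'\in\mathcal F}\Big\|\frac1b\sum_i\mathcal E_{R_i}(a_i,a_i')\Big\|.$$
4. *Update.* Take a projected step of size $2/(t+12\beta^2)$ using the gradient estimate
$$\frac1b\sum_i\big(\hat g_i^{[k]}(w)+R_i(\hat X_i)\big).$$

## 5 Theory of the error floor

### 5.1 Improving on extrapolation

**Theorem 4 (Upper bound).** Let $s>2$, assume (H), and let $n\ge p^{-s}$. For covariates in $\mathcal X_{d,N}$, one pass of residual-corrected SGD gives
$$\mathbb E\|\hat w-w^\star\|^2\le C(1/n+p_*^s).$$

The constant does not depend on the parameter dimension. This is the reason for selecting the completions jointly over a minibatch (Appendix D).

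### 5.2 A lower bound for all estimators

**Theorem 5 (Lower bound).** If $pN\ge C\log(2n)$, then
$$\mathfrak R_n(\mathcal X_{d,N})\ge c(1/n+p_*^s).$$
For $s\le2$, the same bound holds with $p$ in place of $p_*$.

The hard instances (Appendix E) are well-specified least-squares problems $Y=w^\star+f(X)+\text{noise}$. The function $f$ is known, and only the scalar intercept is unknown.

### 5.3 The minimax rate

**Theorem 6 (Minimax floor).**

(a) If $d\ge Cp^{-2}\log(2n)$, the minimax risk over the unit ball is $\asymp1/n+p^s$.

(b) If $d\ge N\ge p^{-C}+Cp^{-1}\log(2n)$, then
$$\mathfrak R_n(\mathcal X_{d,N})\asymp\begin{cases}1/n+p^s,&0<s\le2,\\ 1/n+p_*^s,&s>2.\end{cases}$$

*Proof.* For (a), use Corollary 2, and Theorem 5 with $N=\lfloor pd\rfloor$, for which $p_*=p$. The lower bounds in (b) are Theorem 5. Corollary 2 gives the upper bound if $s\le2$, if $\Lambda_d>c_0\Lambda_p$, or if $n<p^{-s}$. Theorem 4 covers the remaining case. ∎

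On the unit ball, the floor $p^2$ of plain imputation is therefore optimal for $s=2$, and the floor $p^4$ of one Richardson step is optimal for $s=4$. Further steps cannot improve the worst-case order. On the full cube, $p^2$ remains optimal for $s=2$, while the optimal floor for $s=4$ is $p^4/\log^4(1/p)$.

### 5.4 Procedures with few gradient evaluations

A *$Q$-query procedure* accesses the loss only through its values and derivatives at $Q\ge1$ adaptively chosen points $(w,x,y)$. Its computation is otherwise unrestricted.

**Theorem 7 (Query lower bound).** If $pN\ge C\log(2nQ)$, every $Q$-query procedure has risk at least $c(1/n+p^s)$ on some admissible problem with covariates in $\mathcal X_{d,N}$.

Within this budget, the theorem covers Richardson-SGD with any order, scales, data-trained imputer and number of epochs. Corollary 2 attains the bound with $(k+1)n$ queries. The proof is in Appendix E.

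## 6 Conclusion

Richardson-SGD is minimax optimal for general smooth losses over the unit ball. On binary covariates, it can be improved by more than a constant exactly when $s>2$ and $\log(ed/N)=o(\log(1/p))$. The improvement is logarithmic and requires exponentially many queries. Our estimator also has large constants, so its role is to identify the statistical limit.

These results concern the worst case over losses, and structured losses can do much better. For continuous covariates in $[0,d^{-1/2}]^d$ and $s>2$, they place the floor between $(p/\log(1/p))^s$ and $p^s$. We leave its exact order open.

## Appendix A. Technical preliminaries

**Elementary facts.** We use the following without further comment.

- If $s'\le s$, then $\|F\|_{C^{s'}}\le2\|F\|_{C^s}$.
- If $0<\rho\le1$, then $\|\rho^sF(\cdot/\rho)\|_{C^s}\le\|F\|_{C^s}$.
- A binomial variable with mean at most $a$ is at least $u\ge a$ with probability at most $(ea/u)^u$.
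- If $\|V\|\le a$, the average of $J$ independent copies of $V$ has mean squared distance at most $a^2/J$ from $\mathbb EV$. Using this to discretize averages is Maurey's empirical method [12].

**Lemma A.1 (Biased SGD).** Let $w_{t+1}=\Pi_W(w_t-\eta_t\hat g_t)$, with $w_0\in W$ and $\eta_t=2/(t+12\beta^2)$. Suppose that $\hat g_t=\nabla L(w_t)+\xi_t+e_t$, where
$$\mathbb E[\xi_t\mid w_t]=0,\qquad \mathbb E\|\xi_t\|^2\le v,\qquad \mathbb E\|e_t\|^2\le\varepsilon^2.$$
Then $\mathbb E\|w_T-w^\star\|^2\le C(T^{-2}+v/T+\varepsilon^2)$.

*Proof.* This is the standard recursion, as in [1]. Let $\delta_t=\mathbb E\|w_t-w^\star\|^2$. Projection is nonexpansive, and $w^\star=\Pi_W(w^\star-\eta_t\nabla L(w^\star))$. Strong convexity, smoothness and $2|\langle u,e\rangle|\le\|u\|^2/2+2\|e\|^2$ give
$$\delta_{t+1}\le(1-\tfrac32\eta_t)\delta_t+2\eta_t\varepsilon^2+3\eta_t^2(\beta^2\delta_t+v+\varepsilon^2)\le(1-\eta_t)\delta_t+3\eta_t^2v+3\eta_t\varepsilon^2.$$
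With $\tau=t+12\beta^2$, it follows that
$$\tau(\tau-1)\delta_{t+1}\le(\tau-1)(\tau-2)\delta_t+12v+6\tau\varepsilon^2 .$$
Summing over $t<T$ proves the claim. ∎

## Appendix B. Proofs for the Richardson bias

### Proof of Proposition 1

In Steps 1 and 2, Hölder norms are taken on the ball of radius $2$. Write $p_j=p\pi_j$ with $\pi_j\in[0,1]$. Let $\delta_jF(x)=F(x-x_je_j)-F(x)$, and put
$$\mathcal L_a=\sum_ja_j\delta_j,\qquad K_t=\prod_j(I+t\pi_j\delta_j),\qquad 0\le t\le\tfrac12 .$$
Thus $K_tF(x)=\mathbb EF(x-x_M)$ for a mask with rates $t\pi_j$.

**Step 1: The operator $\mathcal L_a$ costs two derivatives.** For $\sigma>2$, Taylor's formula gives
$$\mathcal L_aF(x)=-DF(x)[a\odot x]+\sum_ja_jx_j^2F_j(x),\qquad F_j(x)=\int_0^1(1-v)\,\partial_j^2F(x-vx_je_j)\,dv .$$
The map $x\mapsto x-vx_je_j$ is a linear contraction, so $\|F_j\|_{C^{\sigma-2}}\le\|F\|_{C^\sigma}$ for every $j$. The map $x\mapsto(x_j^2)_j$ is quadratic from $\ell_2$ to $\ell_1$ with norm one, by Cauchy–Schwarz. Leibniz's rule for the pairing of $\ell_1$ with $\ell_\infty$ now yields
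$$\|\mathcal L_aF\|_{C^{\sigma-2}}\le C\|a\|_\infty\|F\|_{C^\sigma}.\tag{3}$$

**Step 2: Expansion in the rate.** The operators $\delta_j$ commute and satisfy $\delta_j^2=-\delta_j$. Hence
$$\partial_tK_t=K_t\mathcal L_{a(t)},\qquad a_j(t)=\pi_j/(1-t\pi_j).$$
It follows that $\partial_t^kK_tF$ is a sum of boundedly many terms $K_tG_t$. Each $G_t$ is obtained from $F$ by at most $k$ operators $\mathcal L_{a^{(i)}(t)}$, where $a^{(i)}$ is a derivative of $a$.

Put $\sigma=s-2k\in(0,2]$. By (3), $\|G_t\|_{C^\sigma}\le C$ and $\sup\|G_t-G_0\|\le Ct$. A mask with rates $t\pi_j$ satisfies $\|\mathbb Ex_M\|\le2t$ and $\mathbb E\|x_M\|^\sigma\le(4t)^{\sigma/2}$. Expanding $G_0$ to order zero if $\sigma\le1$, and to order one otherwise, gives $\sup\|K_tG_0-G_0\|\le Ct^{\sigma/2}$.

Thus $\partial_t^kK_tF(x)$ is within $Ct^{\sigma/2}$ of its value at $t=0$. Consequently $K_tF(x)$ is within $Ct^{s/2}$ of a polynomial in $t$ of degree at most $k$, with constant term $F(x)$. Every such polynomial $\varphi$ satisfies $\sum_l\alpha_l\varphi((l+1)p)=\varphi(0)$. This proves $\sup\|R\|\le Cp^{s/2}$.

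**Step 3: Derivatives.** The operator $K_t$ averages compositions with coordinate projections, so it does not increase the global $C^s$ norm. Hence $\|R\|_{C^s}\le C$.

For a unit vector $u$, the Taylor polynomial of degree $m-1$ of $v\mapsto R(x+v\sqrt p\,u)$ is therefore bounded by $Cp^{s/2}$ on $[0,1]$. Its linear coefficient $\sqrt p\,DR(x)[u]$ obeys the same bound, up to a constant. ∎

### Proof of Corollary 2

The vector $\hat g^{[k]}(w_t)+R(X_t)$ is unbiased and bounded by $C$. Apply Lemma A.1 with $T=n$ and $e_t=-R(X_t)$. ∎

## Appendix C. Proof of Proposition 3

We replace coordinates one at a time, as in Lindeberg's method, and stop when every remaining replacement is costly. A union bound, in the spirit of the fragment counting of [13], shows that few coordinates remain.

Put $\mu=p^{(s-1)/2}$ and $h_j=N^{-1/2}-2x_j\in\{\pm N^{-1/2}\}$. Every $x'$ in the statement equals $x+h_S$ for some $S\subseteq M$ with $|S|\le4pN$. For $t\in\{1/2,1\}$, let
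$$\zeta_j=t+\sqrt{1-t^2}\,z_j,$$
so that $\mathbb E\zeta_j=t$ and $\mathbb E\zeta_j^2=1$. For $A\subseteq S$, define
$$\Xi_A=x+\zeta\odot h_A+z\odot h_{S\setminus A},\qquad \phi(A)=\mathbb Ef(\Xi_A)-\mathbb Ef(\Xi_\varnothing).$$
Since $\Xi_\varnothing$ does not depend on $t$, the quantity $\mathcal E_f(x,x')$ is the value of $\phi(S)$ for $t=1$ minus its value for $t=1/2$. It suffices to prove $|\phi(S)|\le Cp_*^{s/2}$ for both values of $t$ and all such $S$.

**Step 1: Differences along sets.** For disjoint $A,T\subseteq S$, write $\Delta_T\phi(A)=\phi(A\cup T)-\phi(A)$. We have $\Xi_{A\cup T}=\Xi_A+V_T$, where $V_T=(\zeta-z)\odot h_T$ satisfies
$$\|V_T\|^2\le\frac2N\sum_{j\in T}(1+z_j^2).$$
In particular,
$$|\phi(A)|\le2\mu\sqrt{|A|/N}.\tag{4}$$
The sum $\sum_{j\in T}z_j^2$ is $\sqrt N$ times a binomial variable with mean $|T|/\sqrt N$. If $|T|\le r$ and $r\ge\sqrt N$, this gives $\mathbb E\|V_T\|^{2m}\le C(r/N)^m$.

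An $m$-fold mixed difference of $f$ with increments $v_1,\dots,v_m$ is at most $\|v_1\|\cdots\|v_{m-1}\|\,\|v_m\|^{s-m+1}$ in absolute value. Therefore, for disjoint $A,T_1,\dots,T_m$ with $|T_l|\le r$ and $r\ge\sqrt N$,
$$|\Delta_{T_1}\cdots\Delta_{T_m}\phi(A)|\le C(r/N)^{s/2}.\tag{5}$$

**Step 2: Replacing one coordinate.** Let $\sigma=\min(s,3)$ and $j\in S\setminus A$. Expand $f$ to second order around $\Xi^\circ=\Xi_A-z_jh_je_j$, which is independent of $z_j$. The quadratic terms cancel in expectation, and $\mathbb E|z_j|^\sigma=N^{(\sigma-2)/4}$. Thus
$$\Delta_{\{j\}}\phi(A)=th_j\,\mathbb E\,\partial_jf(\Xi^\circ)+O(N^{-1-(\sigma-2)/4}).$$
Replacing $\Xi^\circ$ by $\Xi_A$ costs at most $h_j^2\,\mathbb E|z_j|=N^{-5/4}$. Since $\sigma>2$, a large enough $C_0$ in (H) ensures
$$\big|\Delta_{\{j\}}\phi(A)-th_j\,\mathbb E\,\partial_jf(\Xi_A)\big|\le\mu/N.\tag{6}$$
This is the step that fails for $s\le2$.

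Put $\lambda=3\mu p^{-1/4}/N$ and $\tau=\mu p^{-1/4}N^{-1/2}$. Call $j\in S\setminus A$ *heavy for $A$* if $|\Delta_{\{j\}}\phi(A)|>\lambda$. By (6), a heavy index satisfies $|\mathbb E\,\partial_jf(\Xi_A)|>2\tau$.

**Step 3: Locating heavy indices without knowing $S$.** Write $\Xi_A=x+th_A+Z$. The entries of $Z$ belong to
$$\{0,\ \pm N^{-1/4},\ \pm\sqrt{1-t^2}\,N^{-1/4}\},$$
and the expected number of nonzero entries is at most $\sqrt N$.

Let $J=\lceil p^{-2}\rceil$. Let $\mathcal Z$ be the family of $J$-tuples of vectors with entries in this set and at most $3J\sqrt N$ nonzero entries in total. Condition (H), with $c_0\le1$, gives $d\le N/p$. So for large $C_0$,
$$\log|\mathcal Z|\le3J\sqrt N\log(5Jd)\le p^2N.$$
For $A\subseteq[d]$ and $\mathbf Z\in\mathcal Z$, define
$$G(A,\mathbf Z)=\frac1J\sum_{l=1}^J\nabla f(x+th_A+Z_l),\qquad H(A,\mathbf Z)=\{j\notin A:\ |G_j(A,\mathbf Z)|>\tau\}.$$
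These objects depend on neither $S$ nor $M$, and $|H(A,\mathbf Z)|\le\mu^2/\tau^2=p^{1/2}N$.

Given $A\subseteq S$, draw $J$ independent copies of $Z$. Two applications of Markov's inequality show that some $\mathbf Z\in\mathcal Z$ satisfies
$$\|G(A,\mathbf Z)-\mathbb E\nabla f(\Xi_A)\|^2\le3\mu^2/J.$$
Each heavy index outside $H(A,\mathbf Z)$ contributes more than $\tau^2$ to the left side. For this $\mathbf Z$, we conclude that
$$\#\{j\text{ heavy for }A\}\le|H(A,\mathbf Z)\cap M|+3p^{5/2}N.\tag{7}$$

**Step 4: Few indices are heavy.** Set $\kappa=16^{-m}$, $C_1=20\cdot2^m$ and $c_0=\kappa/(2C_1)$. Define
$$r_0=4pN,\qquad r_1=C_1r_0\Lambda_d/\Lambda_p,\qquad r_{i+1}=\kappa r_i\quad(i\ge1).$$
By (H), $r_i\le\kappa^ir_0$. Let $I$ be the first index with $r_I<p^{c_0}r_0$, so that $I\le C\Lambda_p$. For $i<I$, put $u_i=2^{-m-1}r_{i+1}$. Then
$$u_i\ge p^{5/4}N,\qquad r_i\big(\Lambda_d+\log(r_0/r_i)\big)\le u_i\Lambda_p/10.\tag{8}$$
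The first inequality holds for small $p$ because $r_{i+1}\ge r_0\min\{\kappa p^{c_0},1/\Lambda_p\}$. The second is an equality for $i=0$. For $i\ge1$, its left side is at most $2c_0r_i\Lambda_p$, which equals its right side.

The set $H(A,\mathbf Z)$ is disjoint from $A$. Independence and the binomial tail bound give
$$\mathbb P\big(A\subseteq M,\ |H(A,\mathbf Z)\cap M|\ge u_i\big)\le p^{|A|}(ep^{1/4})^{u_i}\le p^{|A|}p^{u_i/5}.$$
With $y=r_i/(4pd)\le1$, we also have
$$\sum_{|A|\le r_i}p^{|A|}\le y^{-r_i}(1+py)^d\le(4epd/r_i)^{r_i}\le p^{-u_i/10},$$
where the last step is (8).

Take a union bound over $A$, $\mathbf Z$, $i$ and both values of $t$. The failure probability is at most
$$2I\exp\big(p^2N-p^{5/4}N\Lambda_p/10\big)\le e^{-p^{5/4}N}.$$
Outside this event, (7) shows that, simultaneously for all $S$ and all $i<I$,
$$\text{every }A\subseteq S\text{ with }|A|\le r_i\text{ has at most }2^{-m}r_{i+1}\text{ heavy indices.}\tag{9}$$

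**Step 5: A recursion between sizes.** Assume (9), fix $S$ and $t$, and let
$$\omega_i=\max\{|\phi(A)|:\ A\subseteq S,\ |A|\le r_i\}.$$
We claim that, for $i<I$,
$$\omega_i\le2^m\lambda r_i+2^m\omega_{i+1}+C(r_{i+1}/N)^{s/2}.\tag{10}$$

Take $A\subseteq S$ with $|A|\le r_i$. Starting from $A_0=A$, we construct partitions $A=A_l\sqcup T_1\sqcup\dots\sqcup T_l$ for $l\le m$. Write $\phi_l=\Delta_{T_1}\cdots\Delta_{T_l}\phi$, a function on the subsets of $A_l$.

At stage $l<m$, start from $A'=\varnothing$. Repeatedly add to $A'$ an index of $A_l\setminus A'$ that is heavy for none of the $2^l$ sets
$$A'\cup\bigcup_{a\in E}T_a,\qquad E\subseteq[l].$$
When no such index remains, set $A_{l+1}=A'$ and $T_{l+1}=A_l\setminus A'$. All the displayed sets lie in $A$, so (9) applies to them. Each addition changes $\phi_l$ by at most $2^l\lambda$. Therefore
$$|T_{l+1}|\le2^{l-m}r_{i+1},\qquad|\phi_l(A_{l+1})-\phi_l(\varnothing)|\le2^l\lambda r_i.$$

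The union of $T_1,\dots,T_m$ has size at most $r_{i+1}$, so $|\phi_l(\varnothing)|\le2^l\omega_{i+1}$. Finally, $\phi_l(A_l)=\phi_l(A_{l+1})+\phi_{l+1}(A_{l+1})$, which gives
$$\phi(A)=\sum_{l=0}^{m-1}\phi_l(A_{l+1})+\phi_m(A_m).$$
Since $r_{i+1}\ge p^{5/4}N\ge\sqrt N$, the last term is bounded by (5). This proves (10).

**Step 6: Conclusion.** Iterate (10), and bound $\omega_I$ by (4). The resulting sums are geometric, because $r_i\le\kappa^ir_0$ and $r_{i+1}=\kappa^ir_1$. Also $2^{mI}=\kappa^{-I/4}\le(r_0/r_I)^{1/4}$. Hence
$$\begin{aligned}\omega_0&\le C\lambda r_0+C(r_1/N)^{s/2}+C\mu\sqrt{r_0/N}\,(r_I/r_0)^{1/4}\\&\le C\big(p^{s/2+1/4}+p_*^{s/2}+p^{s/2+c_0/4}\big).\end{aligned}$$
As $p_*\ge p/\Lambda_p$, we obtain $|\phi(S)|\le\omega_0\le Cp_*^{s/2}$. ∎

## Appendix D. Proof of Theorem 4

Condition on the current iterate and on the complete minibatch $(X_i,Y_i)_{i\le b}$, so that only the masks are random. Write $X=(X_1,\dots,X_b)$ and
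$$e=\frac1b\sum_i\big(R_i(\hat X_i)-R_i(X_i)\big).$$
We show that $\mathbb E\|e\|^2\le Cp_*^s$.

**Step 1: Reduction to the true minibatch.** By Chernoff's bound, $X\in\mathcal F$ except with probability $be^{-pN/3}$. When $X\in\mathcal F$, identity (2) and the choice of $\hat X$ give
$$\|e\|\le\Gamma(X)+\Gamma(\hat X)\le2\Gamma(X).$$
On this event, every point of $\mathcal F_i$ differs from $X_i$ in at most $4pN$ coordinates, all of them in $M_i$.

**Step 2: A finite set of directions.** Let $\mathcal V$ contain all vectors $\mathcal E_{R_i}(X_i,x')$, where $i\le b$ and $x'\in\mathcal X_{d,N}$ differs from $X_i$ in at most $4pN$ coordinates. This set does not depend on the masks. Its elements have norm at most $Cp^{s/2}$, and
$$\log|\mathcal V|\le\log b+4pN\log\frac{ed}{4pN}\le CpN\Lambda_p.$$
Let $\mathcal U$ contain the normalized nonzero averages of $\lceil\Lambda_p^s\rceil$ elements of $\mathcal V$, with repetitions allowed. Then $|\mathcal U|\le\exp(CpN\Lambda_p^{s+1})$.

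By Proposition 1, each function $\langle u,R_i\rangle/C$ satisfies the hypotheses of Proposition 3. Call $i$ *bad for $u$* if the conclusion of Proposition 3 fails for this function, the point $X_i$ and the mask $M_i$. For fixed $u$, these events are independent, and each has probability at most $e^{-p^{5/4}N}$.

Put $\nu=\lceil p^{-1/2}\rceil$. The probability that some $u\in\mathcal U$ has at least $\nu$ bad indices is at most
$$|\mathcal U|\big(be^{-p^{5/4}N}\big)^\nu\le\exp\big(CpN\Lambda_p^{s+1}-p^{3/4}N/2\big)\le e^{-pN}.$$

**Step 3: Bounding $\Gamma(X)$.** Exclude the two exceptional events above. Take $a'\in\mathcal F$ and let $v=b^{-1}\sum_i\mathcal E_{R_i}(X_i,a_i')$. Sampling its summands gives an average $\tilde v$ of $\lceil\Lambda_p^s\rceil$ elements of $\mathcal V$ with
$$\|v-\tilde v\|\le C(p/\Lambda_p)^{s/2}\le Cp_*^{s/2}.$$
If $\tilde v=0$, this already bounds $\|v\|$. Otherwise take $u=\tilde v/\|\tilde v\|\in\mathcal U$. Separating the bad indices from the others,
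$$\|v\|\le\langle u,v\rangle+2\|v-\tilde v\|\le Cp_*^{s/2}+C\frac\nu b\,p^{s/2}\le Cp_*^{s/2}.$$
Thus $\Gamma(X)\le Cp_*^{s/2}$. The exceptional events have total probability at most $p$, and $\|e\|\le Cp^{s/2}$ always holds. It follows that $\mathbb E\|e\|^2\le Cp_*^s$.

**Step 4: Convergence.** The gradient estimate minus $e$ is an average of $b$ independent, bounded, unbiased vectors. Lemma A.1, with $T=\lfloor n/b\rfloor$ and variance $C/b$, bounds the risk by
$$C\big(b^2/n^2+1/n+p_*^s\big).$$
Finally, $b^2\le4p^{-2}\le4n$. ∎

## Appendix E. Proofs of the lower bounds

### E.1 Distant laws that erasure makes indistinguishable

For a measure $\nu$ on binary vectors, let $\mathsf O\nu$ be the induced measure on observations, which consist of the mask and the visible entries. In this subsection, any $p\le1/2$ is allowed and all constants are absolute.

**Lemma E.1.** Suppose $pN\ge C$. There are disjoint nonempty sets $\mathcal C_0,\mathcal C_1\subset\{0,1\}^d$ of vectors with at most $N$ ones, with the following properties.

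- Distinct points of $\mathcal C_0\cup\mathcal C_1$ are at Hamming distance at least $cp_*N$.
- The uniform laws $P_i$ on $\mathcal C_i$ satisfy $\|\mathsf OP_0-\mathsf OP_1\|_1\le Ce^{-cpN}$.

*Proof.* We use random wiretap coding [11] with expurgation. Put $N'=\lfloor N/2\rfloor$ and $\Lambda'=\log(d/N')\ge(\log2)\Lambda_d$. Let $\nu$ be uniform on the set $\Omega$ of vectors with exactly $N'$ ones. For an observation $o$, let $\Omega_o$ be the set of points of $\Omega$ consistent with it.

Except with probability $2e^{-pN'/8}$, the mask hides $a\ge pN'/2$ ones and $a'\ge p(d-N')/2$ zeros. The function $(1+a'/a)^a$ increases in both variables. On this event, therefore,
$$|\Omega_o|=\binom{a+a'}a\ge(1+a'/a)^a\ge\Phi:=e^{pN'\Lambda'/2}.$$

Let $\delta=c_1p_*$. Call two distinct points of $\Omega$ neighbours if their Hamming distance is at most $2\delta N'$. The number of neighbours of a point is at most
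$$(e/\delta)^{\delta N'}\big(ed/(\delta N')\big)^{\delta N'}=\exp\big(\delta N'(\Lambda'+2\log(e/\delta))\big).$$
We have $p^2\le p_*\le p$ and $p_*\Lambda_p\le p\Lambda_d$. The exponent is thus at most $Cc_1\log(e/c_1)\,pN'\Lambda'$. For small $c_1$, there are at most $\Phi^{1/4}$ neighbours.

Independently give each point of $\Omega$ label $0$ with probability $\varrho=\Phi^{-1/2}$, label $1$ with probability $\varrho$, and no label otherwise. Let $\mathcal C_i'$ be the set of points labelled $i$. Obtain $\mathcal C_i$ from it by deleting the points that have a labelled neighbour. This gives the distance property.

Put $\nu_i'=\varrho^{-1}\mathbf 1_{\mathcal C_i'}\nu$ and $\nu_i=\varrho^{-1}\mathbf 1_{\mathcal C_i}\nu$. The ratio
$$\frac{\mathsf O\nu_i'(o)}{\mathsf O\nu(o)}=\frac{|\mathcal C_i'\cap\Omega_o|}{\varrho|\Omega_o|}$$
has mean one and variance at most $1/(\varrho|\Omega_o|)$. Hence
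$$\mathbb E\|\mathsf O\nu_i'-\mathsf O\nu\|_1\le\Phi^{-1/4}+4e^{-pN'/8}.$$
The deletions cost $\mathbb E\|\nu_i-\nu_i'\|_1\le2\varrho\Phi^{1/4}=2\Phi^{-1/4}$. Some labelling therefore satisfies
$$\sum_i\|\mathsf O\nu_i-\mathsf O\nu\|_1\le Ce^{-cpN}<1.$$
Both sets are then nonempty, and normalizing each $\nu_i$ at most doubles its error. ∎

The next lemma achieves a larger distance between the two supports, but gives up separation within each support.

**Lemma E.2.** If $pN\ge C$, there are laws $P_0,P_1$ on $\{0,1\}^N$ whose supports are at Hamming distance at least $cpN$, with $\|\mathsf OP_0-\mathsf OP_1\|_1\le Ce^{-cpN}$.

*Proof.* Form $r=\lfloor N/\lceil1/p\rceil\rfloor\ge pN/4$ blocks of length $\lceil1/p\rceil$, and set the remaining coordinates to zero. Apply Lemma E.1 with $(d,N,p)=(r,r,1/2)$. Under $P_i$, draw the vector of block parities uniformly from $\mathcal C_i$, and then draw each block uniformly subject to its parity. The two supports are at distance at least $cr$.

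If a block contains an erasure, its visible bits are uniform whatever its parity. This happens independently across blocks, with probability at least $1-1/e>1/2$. The observation can thus be simulated, without knowing $i$, from the parity vector erased at rate $1/2$. The claim follows by data processing. ∎

### E.2 Proof of Theorem 5

For $\|f\|_{C^s}\le1$, the loss
$$\ell_f(w;x,y)=\tfrac12(y-w-f(x))^2,\qquad w,y\in[-1,1],$$
is admissible, and its risk has second derivative one. Taking $f=0$ gives the usual lower bound $c/n$ for estimating a bounded mean. It remains to prove the floor.

**Step 1: A smooth separating function.** Rescale the laws above by $N^{-1/2}$, padding with zeros when needed. We construct $f$ with $\|f\|_{C^s}\le1$ that vanishes on $\operatorname{supp}P_0$ and equals $a=c'\rho^s$ on $\operatorname{supp}P_1$.

For general $s$, use Lemma E.1, whose points are pairwise $\rho$-separated with $\rho^2=cp_*$. Fix a smooth $\psi$ with $\psi(0)=1$ that vanishes on $[1/9,\infty)$, and set
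$$f(x)=c'\rho^s\sum_{v\in\operatorname{supp}P_1}\psi(\|x-v\|^2/\rho^2).\tag{11}$$
The bumps have disjoint supports, so $\|f\|_{C^s}\le1$ for small $c'$.

For $s\le2$, use Lemma E.2, whose supports are at distance at least $\rho$ with $\rho^2=cp$. We need the following result of Lasry and Lions [14]. For every bounded $1$-Lipschitz function $u$ on a Hilbert space and every $\epsilon>0$, there is a $1$-Lipschitz $C^1$ function $\tilde u$ with $\sup|u-\tilde u|\le\epsilon$ whose gradient is $C/\epsilon$-Lipschitz, with $C$ absolute. (The corresponding approximation by functions with uniformly continuous second derivatives fails [15].)

Apply this result with $\epsilon=1/4$ to
$$u(x)=\big(1-\operatorname{dist}(x,\rho^{-1}\operatorname{supp}P_1)\big)_+ .$$
Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Then $f(x)=c'\rho^s\vartheta(\tilde u(x/\rho))$ has the required properties.

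**Step 2: Two hypotheses.** Under hypothesis $i$, let $X\sim P_i$ and let $Y$ be an independent uniform sign. The minimizers of the risk of $\ell_f$ are $0$ and $-a$, respectively. In both cases, $Y-w^\star-f(X)$ is a uniform sign independent of $X$.

The laws of the two observed samples are within total variation $Cne^{-cpN}\le1/2$. Since $v^2+(v+a)^2\ge a^2/2$ for every $v$, the two risks of any estimator sum to at least $a^2/4$. This is of order $p_*^s$ in general, and of order $p^s$ for $s\le2$. ∎

### E.3 Proof of Theorem 7

The term $c/n$ is obtained as before. Let $J=10n^2$, and draw $v_1,\dots,v_J$ independently and uniformly from $\{0,N^{-1/2}\}^N\times\{0\}^{d-N}$. Let $X$ be uniform on this list, and let $Y$ be an independent uniform sign.

Define $f$ by (11) with these centres and $\rho^2=p/16$. Except with probability $J^2e^{-N/8}$, the centres are pairwise at distance at least $1/2$. In that case $\ell_f$ is admissible, and its risk has minimizer $-c'\rho^s$. The risk of the loss $\ell_0$, which corresponds to $f=0$, has minimizer $0$.

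Run the procedure with $\ell_0$. With probability at least $0.95-ne^{-pN/8}$, the $n$ sampled indices are distinct and every mask hides at least $pN/2$ of the first $N$ coordinates. On this event, condition on the indices, the observed data and the procedure's internal randomness. The queries are now fixed, while every centre still has at least $pN/2$ independent uniform bits.

For a given query $x$, each such bit contributes at least $1/(4N)$ to $\|x-v_j\|^2$ with probability at least $1/2$. By Hoeffding's inequality and a union bound, all queries are at squared distance at least $p/32$ from all centres, except with probability $JQe^{-pN/16}$. In that case $f$ vanishes in a neighbourhood of every query.

Since $pN\ge C\log(2nQ)$, there is an event of probability at least $1/2$ on which $\ell_f$ is admissible and the procedure returns the same output for $\ell_0$ and $\ell_f$. On that event, its two squared errors sum to at least $(c'\rho^s)^2/2$. Averaging over the list shows that some admissible problem has risk at least $cp^s$. ∎
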